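# Label Pruning without Drift for Optimal Kinodynamic Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners that only simulate forward keep their search small by discarding a trajectory when another ends nearby. Each discard can displace the survivor by one cell, so the usual guarantees over $N$ steps require cells $N$ times smaller than the clearance. We show that this accumulation can be avoided in every fixed dimension, with no controllability assumption. For Lipschitz dynamics and a fixed horizon, a deterministic local rule keeps $\log^{O(1)}N$ labels per cell and has a total error of $O(1)$ cells. With $n$ states and finitely many inputs, one forward sweep then finds a feasible trajectory whose cost is within $\varepsilon$ of the best with clearance $\varepsilon$. It uses $\varepsilon^{-n-1}\log^{O(1)}(1/\varepsilon)$ simulation steps and $O(\varepsilon^{-n-1-\gamma})$ arithmetic operations, for any fixed $\gamma>0$. The exponent $n+1$ is optimal when the goal depends on time and is accessed by membership queries. The constants are large and the result is theoretical.

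## 1 Introduction

Optimal planners such as RRT\* [1] join sampled states with a steering function, which most nonlinear systems lack. The alternative is to grow a tree by forward simulation and prune it. Hybrid A\* [2] and SST [3] prune by comparing trajectories that end close together. The generalized label correcting (GLC) method of Paden and Frazzoli [4] gives conditions under which such a search is resolution complete. That paper leaves convergence rates and better partitions for future work.

The size of a GLC search is governed by the accumulation of pruning errors. A signal can be replaced by a neighbor at every step, and the analysis in [4] charges one cell diameter each time. With time steps of order $\varepsilon$, clearance $\varepsilon$ therefore calls for cells of side $\varepsilon^2$, of which there are $\varepsilon^{-2n}$. The same relation between step and mesh appears in grid methods for reachable sets [5,6]. Approximation schemes that round a dynamic program pay a similar price [7].

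Smaller bounds are known under extra structure.

- For point robots with bounded acceleration, Donald and Xavier [8] obtain the exponent $3n/2$ under decoupled bounds. Reif and Wang [9] obtain roughly $2n-2$ by a nonuniform discretization.
- Deshpande and How [10] use spare control authority of differentially flat systems to cancel errors. Moncton and Frew [11] assume dynamic clearance, a form of local controllability.
- For subset sum, Kellerer et al. [12] avoid accumulation by keeping the smallest and largest value in each interval. This one-dimensional device is the closest precedent for our rule.
- Ashvinkumar [13] approximates restricted shortest paths in near-linear time. In that problem resource totals only increase along a path.

This paper removes the accumulation for general Lipschitz systems. The pruning rule sees only nearby labels. It knows nothing of their history or of the obstacles and goal ahead. Its output resembles a mergeable summary [14] that also tolerates arbitrary translations between merges. The proof constructs a translation invariant score of a label set that is nearly monotone and that a few labels suffice to certify.

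Section 2 states the guarantee of the rule and describes the planner. Section 3 gives examples and limitations. Section 4 contains the construction and all proofs.

## 2 Pruning without Drift

*Labels.* A label is a pair $(s,c)\in\mathbb R^n\times[0,1]$, recording the scaled terminal state and cost of a signal. A pruning rule maps each finite set of labels to a subset. It never moves a label, so every label comes from an exact trajectory.

*Replacing pairwise dominance.* The GLC conditions justify a discard by naming one signal that can replace the discarded one. Here discards are justified by the surviving set as a whole. No individual replacement is followed from step to step.

### 2.1 Problem Formulation

A signal is a measurable map $u:[0,\tau]\to\Omega\subset\mathbb R^m$ with $\tau>0$. Its trajectory and cost are given by

$$\dot x=f(t,x,u),\qquad x(0)=x_{\rm ic},\qquad J(u)=\int_0^\tau g(t,x,u)\,dt .$$

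The sets $X_{\rm free},X_{\rm goal}\subset\mathbb R\times\mathbb R^n$ may depend on time. A signal is *feasible* if the graph of its trajectory lies in $X_{\rm free}$. It is a *solution* if, in addition, $(\tau,x(\tau))\in X_{\rm goal}$.

A solution has *clearance* $\varepsilon$ if the closed $\varepsilon$-neighborhoods of its graph and endpoint lie in $X_{\rm free}$ and $X_{\rm goal}$ respectively. Let $c^*$ be the infimal cost of a solution. Let $c_T^\varepsilon$ be the infimum over solutions with clearance $\varepsilon$ and duration at most $T$. An empty infimum is $\infty$.

*Assumptions.*

- **A-1** $X_{\rm free}$ and $X_{\rm goal}$ are open, and $\Omega$ is compact.
- **A-2** $f$ and $g$ are continuous, and Lipschitz in $(t,x)$ with known constants $L_f$ and $L_g$. Also $|f|\le M$ and $0\le g\le M$ for a known $M>0$.

### 2.2 Approximation of the Signal Space

For a resolution $R$, a finite set $\Omega_R\subset\Omega$ and a depth $N\ge2$, let $\mathcal U_R$ consist of signals with at most $N$ constant pieces, each of duration $1/R$ and with value in $\Omega_R$. Put

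$$\zeta_R=\sup_{t,x,u}\operatorname{dist}\big((f,g)(t,x,u),\ \operatorname{conv}\,(f,g)(t,x,\Omega_R)\big).$$

A fixed set $\Omega_R$ gives $\zeta_R=0$ if $\Omega$ is finite, or if $\Omega$ is a polytope and $f,g$ are affine in $u$. If $f,g$ are Lipschitz in $u$, then $O(R^m)$ inputs give $\zeta_R=O(1/R)$.

A *simulation step* extends a signal by one piece. It reports the new state and cost, feasibility, and membership in the goal. Other work is counted in real arithmetic operations, including the floor function.

### 2.3 The Pruning Rule

**Theorem 1.** For each $n$ there is a constant $C$ such that, for every $N\ge2$, there are deterministic pruning rules $\Pi_\sigma$, $\sigma\ge1$, with the following properties.

1. *Sparsity.* Any ball of radius $a$ contains the positions of at most $C(a+\sigma)^n\log^C(2N)$ labels of $\Pi_\sigma(S)$.
2. *No drift.* Let $H\le N$ and $1\le\sigma_0\le\dots\le\sigma_H$. Let $S_0,\dots,S_H$ be finite label sets, and let $(x_k,c_k)\in\mathbb R^n\times[0,1]$ be reference points with $(x_0,c_0)\in S_0$. Suppose that for $k<H$, each $(s,c)\in\Pi_{\sigma_k}(S_k)$ with $|s-x_k|\le\sigma_k+1$ has a successor $(s',c')\in S_{k+1}$ satisfying
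$$|(s'-x_{k+1})-(s-x_k)|\le\sigma_{k+1}-\sigma_k,\qquad c'-c_{k+1}\le c-c_k. \tag{1}$$
Then some $(s,c)\in S_H$ has $|s-x_H|\le\sigma_H+1$ and $c\le c_H+1/N$.
3. *Running time.* For fixed $\gamma>0$ and bounded $\sigma$, the rules can be chosen to run in $O(|S|(N^\gamma+\log|S|))$ operations.

To interpret part 2, take every $\sigma_k=1$. In each round the set is pruned, and then an adversary translates it and adds arbitrary labels. After $N$ rounds, a label remains within distance $2$ of where any original label would have been. Increasing $\sigma_k$ accommodates dynamics that distort distances.

### 2.4 Algorithm Description

Fix a cell size $r$ and put $\Gamma=MN/R$. A signal ending at $x$ has label $(x/r,\,J/\Gamma)$. Among signals with equal labels at the same depth, any one is used.

**Algorithm 1.**

1. Let $S_0$ contain the empty signal at $x_{\rm ic}$.
2. For $k=0,\dots,N-1$, put $\sigma_k=2e^{L_fk/R}-1$. Let $S_{k+1}$ consist of the feasible one-piece extensions of the signals in $\Pi_{\sigma_k}(S_k)$.
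3. Return the cheapest solution in $S_1\cup\dots\cup S_N$, or cost $\infty$ if there is none.

**Theorem 2.** Under A-1 and A-2 the following hold.

1. If $u\in\mathcal U_R$ is a solution of duration $\tau$ with clearance $\epsilon=2re^{L_f\tau}$, then Algorithm 1 returns a solution of cost at most $J(u)+L_g\tau\epsilon+M/R$.
2. The returned cost converges to $c^*$ whenever $R\to\infty$, $r\to0$, $\zeta_R\to0$ and $N/R\to\infty$, at any relative rates.
3. Fix $n,M,L_f,L_g,T$ and $\gamma>0$. Suppose $\zeta_R=O(1/R)$ and $|\Omega_R|=R^{O(1)}$. Take $R$ and $1/r$ to be suitable multiples of $1/\varepsilon$, and $N=\lceil RT\rceil$. Then the returned cost is at most $c_T^\varepsilon+\varepsilon$. As $\varepsilon\to0$, the algorithm keeps $O(\varepsilon^{-n}\log^C(1/\varepsilon))$ labels per depth and uses
$$O\big(|\Omega_R|\,\varepsilon^{-n-1}\log^C(1/\varepsilon)\big)\text{ simulation steps and }O\big(|\Omega_R|\,\varepsilon^{-n-1-\gamma}\big)\text{ operations.}$$

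The clearance required by [4, Theorem 2] is $\sqrt n\,rR\,(e^{L_fN/R}-1)/L_f$ in this notation. Part 1 removes the factor $R$. For a fixed input set, the exponent in part 3 cannot be improved.

**Proposition 1.** Suppose a planner accesses $X_{\rm goal}$ only by membership queries and, with probability at least $1/2$, returns a solution whenever $c_1^\varepsilon<\infty$. Then it needs $\Omega(\varepsilon^{-n-1})$ queries in the worst case, even for $\dot x=u\in[-1,1]^n$ with $g=1$ and no obstacles.

## 3 Examples

*Drift with one label per cell.* On the line, keep the cheapest label in each unit interval. Start with a label at $1/4$, add a slightly cheaper one at $3/4$, prune, and translate by $-1/2$. After $N$ repetitions the survivor is at distance $N/2$ from the translate of the original label. Under Theorem 1 some label remains within distance $2$.

*Kinematic problems.* If $L_f=0$, clearance $2r$ suffices at every depth. The depth affects only the polylogarithmic number of labels per cell. The corresponding requirement in [4] is $\sqrt n\,rN$.

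*Acrobot swing-up.* The minimum-time problem in [4] has four states and one input, which enters affinely. On a bounded free set, with the dynamics cut off outside it and a fixed horizon, Theorem 2 gives $\varepsilon^{-5}$ simulation steps up to logarithms. At the same time step, the GLC guarantee uses a partition with order $\varepsilon^{-8}$ cells.

*Paths with signed resources.* Consider an acyclic graph of depth $N$ whose edges carry displacements in $\mathbb R^n$, with all path costs in $[0,1]$. Each vertex restricts the accumulated displacement to a given region. Apply $\Pi_1$ at each vertex in topological order. By Theorem 1, this finds a feasible path costing at most $1/N$ more than any path with the same endpoints and clearance $2$.

### 3.1 Observations and Discussion

The exponent $C$ grows quickly with $n$. The rule has not been implemented, and no practical speedup is claimed.

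Proposition 1 uses goals that depend on time. For time-invariant problems its argument gives only $\varepsilon^{-n}$, leaving a gap of $1/\varepsilon$. We also do not claim that the factor $|\Omega_R|$ is optimal when the input set must be refined.

## 4 Analysis of the Pruning Rule

Sections 4.1–4.4 construct the score, and Section 4.5 shows how to compute its certificates. These sections do not involve the dynamics. Section 4.6 deduces the results of Section 2.

### 4.1 Scores and Certificates

Let $\mathcal F_d$ be the set of lower semicontinuous functions $\mathbb R^d\to[0,1]$. Write $F_x=F(x+\cdot)$. Balls $B_a(x)$ are closed, and $B_a=B_a(0)$.

A *$(\theta,\delta,p)$-score* is a map $K:\mathcal F_d\to[0,1]$, continuous in the supremum norm, with two properties.

- **S-1** $K(c)=c$ for every constant function $c$.
- **S-2** Every $F$ has a *certificate*: a set $P$ of at most $p$ points such that, for all $x\in B_1$, $F'\in\mathcal F_d$ and $m\in[-1,1]$,
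$$F'\le F+m\ \text{ on }P\cap B_1(x)\quad\Longrightarrow\quad K(F'_x)\le K(F_x)+m+\theta|m|+\delta .$$

One certificate must serve all centers $x$, because the planner does not know where the reference trajectory is.

Suppose $\theta\le1$. Applying S-2 with $m=\sup_{B_1}(F'-F)$, and again with the functions exchanged, gives

$$|F'-F-\mu|\le e\ \text{ on }B_1\quad\Longrightarrow\quad|K(F')-K(F)-\mu|\le2e+\theta|\mu|+\delta. \tag{2}$$

**Theorem 3.** For each $d$ there is a $C$ such that, for all $\theta,\delta\in(0,1/2]$, a $(\theta,\delta,p)$-score exists with $p\le C(\theta^{-1}\log(1/\delta))^C$.

The proof is by induction on $d$. For $d=0$ take $K(F)=F(0)$.

The inductive step samples a regularization of $F$ along level sets of a smooth guide that approximates it. These surfaces move with $F$ under translation, and each is handled by the score in dimension $d-1$. Where the function is nearly constant the surfaces are unstable, but the sampling error is proportionally small. As a result, the output depends only weakly on the guide. We then use the output as a new guide and repeat.

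Fix $\delta\le e^{-2}$ and put $q=\log(1/\delta)$. Constants $C$ depend only on $d$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $|X|\le Cq^CY$. A parameter $\rho$ will be *small*, meaning $\rho\le1/(Cq^C)$ for a large enough $C$. In Sections 4.2–4.4, no implied constant depends on $\rho$.

### 4.2 Envelopes and Guides

We regularize by inf-convolution, a standard device [15], using an exponential kernel. Set $\alpha=1/60$, $\Lambda=2q/\alpha$ and $w(z)=\delta\cosh(\alpha|z|)$. The *envelope* of $F$ is

$$G(y)=\min_s\,\{F(s)+w(s-y)-\delta\}.$$

Then $0\le G\le F$. A minimizer $s$ for $y$ has $w(s-y)\le2$, and hence $|s-y|\le\Lambda$. Define the *amplitude*

$$\kappa(x)=\sup\{e^{-|y-x|/\Lambda}\,w(s-y):\ y\in\mathbb R^d,\ s\text{ a minimizer for }y\}.$$

It satisfies $\delta\le\kappa\le2$, and $\log\kappa$ is $1/\Lambda$-Lipschitz. The envelope and amplitude of $F'$ are written $G'$ and $\kappa'$.

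**Lemma 1.**
(a) On $B_3(x)$, the function $G$ is $2\alpha\kappa(x)$-Lipschitz and $\kappa(x)|\cdot|^2-G$ is convex.

(b) For $0<h\le1/(2\sqrt d)$ there is a continuous $o_h\ge0$ with integral at most $Ch$ on every unit ball and with the following property. For each $x$ there is a vector $\eta$, $|\eta|\le\kappa(x)$, such that $y\mapsto G(y)-\eta\cdot y$ is $o_h(x)\kappa(x)$-Lipschitz on $B_h(x)$.

*Proof.* (a) If $y,y'\in B_3(x)$ and $s$ is a minimizer for $y$, then
$$w(s-y')\le e^{6\alpha+3/\Lambda}\kappa(x)\le2\kappa(x).$$
Also $|\nabla w|\le\alpha w$ and $\nabla^2w\preceq\alpha^2wI$. So on this ball $G$ is an infimum of functions having both properties.

(b) Put $h'=2\sqrt d\,h$ and $\Psi=\kappa(x)|\cdot-x|^2-G$. The sum of the second differences of $\Psi$ at $x$ is

$$\Xi(x)=2d\kappa(x)h'^2-\sum_i\big[G(x+h'e_i)+G(x-h'e_i)-2G(x)\big]\ \ge0.$$

Subtract from $\Psi$ a supporting affine function at $x$, and call its slope $-\eta$. By (a), $|\eta|\le\kappa(x)$. The difference is convex and lies in $[0,\Xi(x)]$ on the convex hull of the points $x\pm h'e_i$, which contains $B_{2h}(x)$. It is therefore $\Xi(x)/h$-Lipschitz on $B_h(x)$. Thus $o_h=2h+\Xi/(h\kappa)$ has the required Lipschitz property.

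Along a chord parallel to $e_i$, the integral of the $i$th second difference of $G$ cancels except near the two ends. Its absolute value is at most $2h'^2\operatorname{Lip}(G)$. Hence $\int_{B_1(x)}\Xi\le C\kappa(x)h^2$. Since $\kappa$ varies by a bounded factor on this ball, the integral bound follows. ∎

A *guide* for $F$ is a measurable function $v$ with $|v-G|\le\alpha\kappa$. Let $\bar v=\phi*v$, where $\phi$ is a fixed smooth probability density supported in $B_1$. For a small constant $c_d$, put $Z=(c_d/\Lambda)\mathbb Z^d\cap B_{q\Lambda}$. Given an *offset* $b\in\mathbb R$, define the *features*

$$U_z(y)=e^{-|z|/\Lambda}\,\bar v(y+z)\quad(z\in Z),\qquad U_*(y)=\delta\,(y_1+b).$$

Let $\nu(x)$ be the vector with entries $\nu_{z,i}=\partial_iU_z(x)$ for $z\in Z\cup\{*\}$. It has $J_0\lesssim1$ entries.

**Lemma 2.** Every feature satisfies $|\nabla^jU_z|\le C_j\kappa$ for $j\ge1$. Moreover, $\kappa\lesssim|\nu|$.

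*Proof.* Lemma 1 gives $|v-G(x)|\le4\alpha\kappa(x)$ on $B_1(x)$. Hence $|\bar v-G|\le4\alpha\kappa$ and $|\nabla^j\bar v|\le C_j\kappa$. The first claim follows from $e^{-|z|/\Lambda}\kappa(y+z)\le\kappa(y)$.

Let $s$ be a minimizer for $y$. Since $G(s)\le F(s)$ and $4\alpha(1+e)\le1/4$,

$$w(s-y)-\delta\le G(y)-G(s)\le\Lambda\sup_{B_\Lambda(y)}|\nabla\bar v|+\tfrac14\kappa(y).$$

Replace the supremum by a maximum over the points of $x+(c_d/\Lambda)\mathbb Z^d$ in $B_{2\Lambda}(y)$. For small $c_d$, the bound on $\nabla^2\bar v$ shows that this costs at most another $\kappa(y)/4$. Multiply by $e^{-|y-x|/\Lambda}$ and take the supremum over $y$ and $s$:

$$\kappa(x)\le\delta+e^2\Lambda\sup_{z\in(c_d/\Lambda)\mathbb Z^d}e^{-|z|/\Lambda}|\nabla\bar v(x+z)|+\tfrac12\kappa(x).$$

In this supremum, terms with $|z|>q\Lambda$ are at most $C\delta$ and the others are at most $|\nu(x)|$. Finally, $\delta\le|\nu(x)|$ because of $U_*$. ∎

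### 4.3 Sampling along Level Sets

Fix a smooth $\psi\ge0$, supported in $(-2,2)$, such that for all $\lambda$

$$\sum_{k\in\mathbb Z}\psi(k-\lambda)=1,\qquad\sum_{k\in\mathbb Z}(k-\lambda)\psi(k-\lambda)=0. \tag{3}$$

The hat function convolved with a narrow even mollifier has these properties. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For a triple $a=(z,i,\ell)$ with $\ell\in\mathbb Z$, put

$$\chi_{z,i}=\chi\Big(\frac{\sqrt{J_0}\,|\nu_{z,i}|}{|\nu|}\Big),\qquad\omega_a=\frac{\chi_{z,i}}{\sum_{z',i'}\chi_{z',i'}}\,\psi\big(\ell-\log_2|\nu_{z,i}|\big),$$

with $\omega_a=0$ when $\chi_{z,i}=0$. The denominator is at least one, and $\sum_a\omega_a=1$. Differentiation gives $\sum_a|\nabla_\nu\omega_a|\lesssim1/|\nu|$. Therefore

$$\sum_a|\omega_a(\nu)-\omega_a(\nu')|\lesssim|\nu-\nu'|/|\nu'|. \tag{4}$$

Indeed, integrate along the segment if $|\nu-\nu'|\le|\nu'|/2$, and otherwise bound the left side by $2$.

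Call $a$ *active* at $x$ if $\omega_a(x)>0$. Call it *usable* at $x$ if

$$|\nu_{z,i}(x)|\ge\frac{|\nu(x)|}{4\sqrt{J_0}},\qquad\frac16\le2^{-\ell}|\nu_{z,i}(x)|\le6 .$$

Lemma 2 gives $|\nabla\nu|\lesssim|\nu|$. So for small $\rho$, a triple active at $x$ is usable throughout $B_\rho(x)$, with a constant factor to spare in each inequality. A usable triple has $\kappa(x)\lesssim2^\ell\le C$. In particular, only $\tilde O(1)$ triples are ever usable.

The *phase* of $a$ is $\vartheta=2^{-\ell}U_z$. If $a$ is usable at $x$, then $|\partial_i\vartheta(x)|\ge1/6$, and $|\nabla\vartheta|,|\nabla^2\vartheta|\lesssim1$ on $B_1(x)$. Thus there is a number $1\le A\lesssim1$ such that, for small $\rho$:

- $|\partial_i\vartheta|\ge1/8$ on $B_{2A\rho}(x)\subset B_1(x)$.
- For $\xi\in e_i^\perp$ with $|\xi|\le3$, and $|t|\le4$, the line $x+\rho\xi+\mathbb Re_i$ has exactly one point $Y_x(\xi,t)$ in that ball with
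$$\vartheta(Y_x(\xi,t))=\vartheta(x)+\rho t.$$
This point lies in $B_{A\rho}(x)$.

Let $K^-$ be a $(\rho,\rho\delta,p^-)$-score in dimension $d-1$, and identify $e_i^\perp$ with $\mathbb R^{d-1}$. Put

$$V(t)=K^-\big(G\circ Y_x(\cdot,t)\big).$$

The argument of $K^-$ is restricted to $B_1$ and extended to be constant along rays outside it. With $\lambda=\vartheta(x)/\rho$, define

$$Q_a(x)=\sum_k\psi(k-\lambda)V(k-\lambda),\qquad\mathcal T[v,b;G](x)=\sum_{a\text{ active}}\omega_a(x)Q_a(x). \tag{5}$$

Thus $Q_a$ interpolates between scores on the level sets $\vartheta\in\rho\mathbb Z$. Using $G'$ in $V$, with the same surfaces and weights, defines $\mathcal T[v,b;G']$. These functions take values in $[0,1]$. They are continuous in $x$, since terms enter and leave (5) with weight zero.

**Lemma 3.** Let $v$ be a guide for $F$.

(a) For any $F'$, the quantities $Q_a$ formed with $G'$ satisfy $|Q_a(x)-G'(x)|\lesssim\rho\kappa'(x)$. In particular, $|\mathcal T[v,b;G]-G|\le\alpha\kappa/2$ for small $\rho$.

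(b) There is a set $P(v,b)$, with $\tilde O(\rho^{-2d}p^-)$ points per unit ball, such that the following holds for all $x$, $F'$ and $|m|\le1$. If $G'\le G+m$ on $P(v,b)\cap B_1(x)$, then
$$\mathcal T[v,b;G'](x)\le\mathcal T[v,b;G](x)+m+\rho|m|+3\rho\delta.$$

*Proof.* (a) Compare $G'\circ Y_x(\cdot,t)$ with the constant $G'(x)$, using Lemma 1(a), S-1 and (2).

(b) Tile space by cubes of diameter $\rho^2$. For a cube with center $x_0$, choose a set of triples usable at $x_0$ that includes all those active somewhere in the cube. For each chosen triple and each integer $k$ with $|k-\lambda(x_0)|\le3$, define

$$E(\xi)=G\big(Y_{x_0}(\xi,k-\lambda(x_0))\big)\ \text{ on }B_2,\qquad E=1\ \text{ elsewhere}. \tag{6}$$

Take a certificate for $E$. Map its points in $B_2$ to the level set by $Y_{x_0}$, and put their images in $P(v,b)$. The density bound follows.

Let $x$ lie in the cube. Then $|\lambda(x)-\lambda(x_0)|\le1$, so every pair $(a,k)$ contributing to (5) has been considered. Let $\xi_0$ be the projection of $(x-x_0)/\rho$ on $e_i^\perp$. By uniqueness,

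$$Y_x(\xi,k-\lambda(x))=Y_{x_0}(\xi_0+\xi,k-\lambda(x_0))\qquad(|\xi|\le1).$$

So (2) gives

$$|V(k-\lambda(x))-K^-(E_{\xi_0})|\le\rho\delta, \tag{7}$$

and the same holds with $G'$. Apply S-2 at $\xi_0$ and average with the weights in (5). ∎

The next lemma shows that changing the guide has little effect on average. Put $D_0=q\Lambda+2$.

**Lemma 4.** Let $v,v'$ be guides for $F,F'$, with offsets $b,b'$. Let $o'$ be the function $o_{A\rho}$ of Lemma 1 for $G'$. Then

$$\big|\mathcal T[v',b';G'](x)-\mathcal T[v,b;G'](x)\big|\lesssim(\rho+o'(x))\,\Delta(x)+\delta,$$

where $\Delta(x)=\delta|b-b'|+\int_{B_{D_0}(x)}|v-v'|$.

*Proof.* Fix $x$ and omit it from the notation. Every $V$ and $Q$ below is formed with $G'$. A prime on $V,Q,Y,\omega,\vartheta$ or $\lambda$ refers to the guide $v'$. Put $\beta=\Delta/\kappa'$.

Corresponding features differ by at most $C\Delta$ in $C^1(B_1(x))$. By (4) and Lemma 2, $\sum_a|\omega_a-\omega_a'|\lesssim\beta$. Subtract $G'(x)$ from both averages and apply Lemma 3(a). The difference to be estimated is then at most

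$$\sum_a\min(\omega_a,\omega_a')\,|Q_a-Q_a'|+\tilde O(\rho\Delta).$$

It remains to treat a triple active for both guides. It has $\kappa'\lesssim2^\ell$, so $\|\vartheta-\vartheta'\|_{C^1(B_1(x))}\lesssim\beta$.

*Change of shape.* At equal arguments $(\xi,t)$, the points $Y$ and $Y'$ lie on the same line, and

$$\vartheta'(Y)-\vartheta'(Y')=(\vartheta'-\vartheta)(Y)-(\vartheta'-\vartheta)(x)=\tilde O(\rho\beta).$$

Thus $|Y-Y'|\lesssim\rho\beta$. Lemma 1(a) and (2) give

$$|V(t)-V'(t)|\lesssim\rho\Delta+\delta. \tag{8}$$

*Change of phase.* For $t,\tilde t\in[-4,4]$,

$$Y(\xi,t)-Y(\xi,\tilde t)=\rho(t-\tilde t)\big(1/\partial_i\vartheta(x)+\tilde O(\rho)\big)e_i .$$

Take $\eta$ from Lemma 1(b) for $G'$, and put $\mu=\rho\eta_i/\partial_i\vartheta(x)$. Then $|\mu|\le6\rho\kappa'$. With $\epsilon_0=\rho\kappa'(\rho+o')$ we obtain, uniformly in $\xi$,

$$G'(Y(\xi,t))-G'(Y(\xi,\tilde t))=\mu(t-\tilde t)+\tilde O(\epsilon_0|t-\tilde t|).$$

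Apply (2) to $K^-$, whose relative error is $\rho$. The remainder $\mathcal R(t)=V(t)-V(0)-\mu t$ satisfies

$$|\mathcal R(t)-\mathcal R(\tilde t)|\lesssim\epsilon_0|t-\tilde t|+\delta,\qquad\mathcal R(0)=0.$$

By (3), the linear term vanishes from the interpolation:

$$\sum_k\psi(k-\lambda)V(k-\lambda)=V(0)+\sum_k\psi(k-\lambda)\mathcal R(k-\lambda).$$

Replacing $\lambda$ by $\lambda'$ therefore changes this sum by $\tilde O(\epsilon_0|\lambda-\lambda'|+\delta)$. For $|\lambda-\lambda'|\le1$ this follows term by term. Otherwise it follows from $|\mathcal R|\lesssim\epsilon_0+\delta$.

Since $|\lambda-\lambda'|\lesssim\beta/\rho$, the change is $\tilde O((\rho+o')\Delta+\delta)$. Together with (8), this bounds $|Q_a-Q_a'|$. ∎

### 4.4 Construction of the Score

Let $j^*=\lceil2q\rceil$. A *run* for $F$ with offset $b$ is a sequence of guides $v_0,\dots,v_{j^*}$ satisfying

$$|v_{j+1}-\mathcal T[v_j,b;G]|\le\alpha\delta/2. \tag{9}$$

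By Lemma 3(a), any measurable $v_{j+1}$ satisfying (9) is again a guide. The *exact run* has $v_0=G$ and no error in (9).

Let $W$ be the probability density proportional to $\exp(-\sqrt{1+|y|^2}/D_0)$. Choose $D\lesssim1$, with $D\ge\Lambda$, so that $W$ has mass at most $\delta$ outside $B_{D-1}$. Let $\pi_1,\dots,\pi_{j^*}$ be proportional to $2^j$ and sum to one. Then $\pi_1\le2\delta$. The *value* of a run is

$$\mathcal V=\sum_{j=1}^{j^*}\pi_j\,W*v_j .$$

**Lemma 5.** Let $(v_j)$ and $(v_j')$ be runs for $F$ and $F'$, with $|b-b'|\le2D$. Put $P=\bigcup_{j<j^*}P(v_j,b)$. If $|m|\le1$ and $G'\le G+m$ on $P\cap B_D(x)$, then

$$\mathcal V'(x)\le\mathcal V(x)+m+\tilde O(\rho|m|+\delta).$$

*Proof.* Put $h_j=v_j'-v_j-m$, so that $|h_j|\le3$. Write $\langle\cdot\rangle$ for integration against $W(\cdot-x)$. On $B_{D-1}(x)$, Lemmas 3(b) and 4 bound the positive part:

$$h_{j+1}^+\lesssim(\rho+o')\Delta_j+\rho|m|+\delta,$$

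where $\Delta_j$ is formed from $v_j$ and $v'_j$. The rest of space contributes at most $3\delta$ to $\langle h_{j+1}^+\rangle$.

The density $W$ changes by at most a factor $e$ over distance $D_0$. By Lemma 1(b), $\rho+o'$ has integral $\tilde O(\rho)$ on any ball of radius $D_0$. Exchanging the order of integration gives

$$\langle h_{j+1}^+\rangle\lesssim\rho\langle|h_j|\rangle+\rho|m|+\delta.$$

Now use $h=2h^+-|h|$. For small $\rho$,

$$\langle h_{j+1}\rangle\le\tfrac12\langle|h_j|\rangle-\langle|h_{j+1}|\rangle+\tilde O(\rho|m|+\delta).$$

Multiply by $\pi_{j+1}$ and sum. Since $\pi_{j+1}=2\pi_j$, the absolute values telescope:

$$\mathcal V'(x)-\mathcal V(x)-m\le\tfrac12\pi_1\langle|h_0|\rangle+\tilde O(\rho|m|+\delta).$$

The first term on the right is at most $3\delta$. ∎

*Proof of Theorem 3.* Let $K_0(F)$ be the value at $0$ of the exact run with offset $0$. It lies in $[0,1]$ and preserves constants.

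It is also continuous. Under uniform convergence of $F$, the envelopes converge uniformly. By induction on $j$, the functions $v_j$ converge pointwise and boundedly, and their mollifications converge locally with all derivatives. Dominated convergence then applies to the value.

Every ingredient of (5) commutes with translation except $U_*$, for which translation changes the offset. Hence $K_0(F_x)$ is the value at $x$ of the exact run for $F$ with offset $-x_1$.

Take any run for $F$ with offset $0$, with value $\mathcal V$ and set $P$. Apply Lemma 5 in both directions with $F'=F$ and $m=0$:

$$|K_0(F_x)-\mathcal V(x)|\lesssim\delta\qquad(|x|\le2D). \tag{10}$$

For each $y\in P\cap B_{3D}$, choose $s(y)$ with

$$F(s(y))+w(s(y)-y)-\delta\le G(y)+\delta. \tag{11}$$

Again $w(s(y)-y)\le2$, so $|s(y)-y|\le\Lambda\le D$.

Suppose $|x|\le2D$ and $F'\le F+m$ at the chosen points in $B_{2D}(x)$. Then $G'\le G+\min(1,m+\delta)$ on $P\cap B_D(x)$. Lemma 5 and (10) give

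$$K_0(F'_x)\le K_0(F_x)+m+\tilde O(\rho|m|+\delta).$$

Set $K(F)=K_0(F(\cdot/(2D)))$, which rescales the radius $2D$ to $1$. Take $\rho=\theta/(Cq^C)$. Starting the construction with $c\delta^2$ in place of $\delta$, for a small constant $c$, reduces the additive error to $\delta$. The certificate has $\tilde O(\rho^{-2d}p^-)$ points. By induction, this is polynomial in $\theta^{-1}\log(1/\delta)$. ∎

### 4.5 Computing Certificates

This subsection is needed only for the operation counts. Assume that $1/\theta$ is bounded by a fixed power of $q$, and fix a small $\gamma>0$.

Call a task *cheap* if it takes $O(\delta^{-C\gamma})$ operations, with $C$ independent of $\gamma$. Call a function *tame* if its derivatives of each order $j$ are bounded by $C_jq^{C_j}$ and it is cheap to evaluate to within any fixed power of $\delta$. The cutoffs $\phi,\psi,\chi$ can be chosen tame.

On a region of diameter $\tilde O(1)$, a tame function can be replaced cheaply by a piecewise polynomial, to within any fixed power of $\delta$. To do so, interpolate with a large constant degree on cubes of side proportional to $\delta^\gamma$. This makes integration cheap.

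It also makes approximate minimization over a product of boundedly many balls cheap. On each cube, bisect on the value and then on the coordinates. Each test is a semialgebraic decision problem of bounded size, which takes $O(1)$ operations by quantifier elimination [16]. Project the resulting point onto the product of balls.

Call $F\in\mathcal F_d$ *explicit with $I$ terms* if

$$F(y)=\min\Big(1,\ \min_{\iota\le I}\ \min_{z:\,(y,z)\in\mathcal D_\iota}F_\iota(y,z)\Big).$$

Here each $\mathcal D_\iota$ is a product of balls, of bounded total dimension and diameter $\tilde O(1)$. Each $F_\iota$ is tame on a neighborhood of $\mathcal D_\iota$ of width $1/\tilde O(1)$.

**Lemma 6.** If $F$ is explicit with $I\ge1$ terms, then $O(I\delta^{-C\gamma})$ operations suffice to compute a certificate for $F$ and a tame function within $\delta$ of $x\mapsto K(F_x)$ on $B_1$.

*Proof.* Use induction on $d$. The case $d=0$ is a minimization. For the inductive step, work before the final rescaling, which preserves explicitness.

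Truncate $w$ smoothly and monotonically above the value $2$. This leaves $G$ unchanged and makes the kernel tame. Values of $G$ and points satisfying (11) can then be found by $I$ cheap minimizations.

We compute a run with offset $0$, storing each $v_j$ as a piecewise polynomial. For $v_0$, sample $G$ to accuracy $\alpha\delta/2$ on cubes of diameter $1/4$. By Lemma 1(a), the resulting step function is a guide.

Given $v_j$, the features and their derivatives are cheap to evaluate. Since $|\nu|\ge\delta$, evaluation errors in the weights and phases grow by at most a fixed power of $1/\delta$. The margin between active and usable triples lets us select the triples in Lemma 3(b) by approximate tests.

By Lemma 2, the weights $\omega_a$ and the factors $\psi(k-\lambda)$ are tame on each cube for which $a$ is selected. The maps $Y_{x_0}$ are tame by implicit differentiation and bisection. Each function $E$ in (6) is therefore explicit with $I$ terms, with domains $B_2\times\mathcal D_\iota$.

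Apply the inductive hypothesis to each $E$. This gives the points of $P(v_j,0)$ and a tame approximation of $\xi_0\mapsto K^-(E_{\xi_0})$. Substitute these approximations in (5). By (7), the result is within $2\rho\delta$ of $\mathcal T[v_j,0;G]$, and it is tame on each cube. Its piecewise polynomial interpolant is a function $v_{j+1}$ satisfying (9).

Each step uses $v_j$ only within distance $D_0+1$. So it suffices to compute $v_j$ on a box containing the ball of radius $4D+(j^*-j)(D_0+1)$, with successive boxes shrinking by $D_0+1$. Elsewhere, regard the run as defined by the exact recursion.

Equation (11) now gives the certificate. Truncating the integrals defining $\mathcal V$ to these boxes changes it by $O(\delta)$ on $B_{2D}$ and gives a tame function. By (10), this is the required approximation after the final adjustment of $\delta$.

There are $\tilde O(1)$ recursive calls. Each $v_j$ is stored, so evaluation costs do not compound with $j$. The recursion has depth $d$, which proves the bound. ∎

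### 4.6 Pruning $\mathcal U_R$ with the Score

*Proof of Theorem 1.* Let $K$ be a $(1/2,\delta,p)$-score in dimension $n+1$, with $\delta=1/(50N^2)$. For a label set $S$ and $t\in[-1,2]$, put

$$F^{S,\sigma}(y,t)=\min\Big\{\tfrac12+\tfrac{c-t}8:\ (s,c)\in S,\ |s-y|\le\sigma\Big\}.$$

Set $F^{S,\sigma}=1$ if no label qualifies or if $t\notin[-1,2]$. This function belongs to $\mathcal F_{n+1}$.

*The rule.* Consider the points $z$ of $(n+1)^{-1/2}\mathbb Z^{n+1}$ whose last coordinate lies in $[-1,2]$. Let $S(z)$ consist of the labels within $\sigma+2$ of the position part of $z$. If $S(z)$ is nonempty, take a certificate for $F^{S(z),\sigma}$ centered at $z$. At each certificate point where this function is below $1$, keep one minimizing label.

Part 1 follows by counting the points $z$. For bounded $\sigma$, each label belongs to $O(1)$ sets $S(z)$, and these sets are found by sorting. The functions $F^{S(z),\sigma}$ are explicit. Lemma 6, with a smaller $\gamma$, gives part 3.

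*One round.* Put $X_k=(x_k,c_k)$, $F^k=F^{S_k,\sigma_k}$ and $\Phi_k=K(F^k_{X_k})$. We claim that

$$\Phi_{k+1}\le\Phi_k+2\delta. \tag{12}$$

If $F^k=1$ on $B_1(X_k)$, this follows directly from S-2. Otherwise, a lattice point $z$ within $1/2$ of $X_k$ has $S_k(z)\ne\emptyset$. Its function agrees with $F^k$ on $B_1(X_k)$.

Let $(y,t)$ be one of its certificate points in that ball, with $F^k(y,t)<1$. The label kept for it lies within $\sigma_k+1$ of $x_k$. By (1), the successor of that label shows that

$$F^{k+1}\big((y,t)+X_{k+1}-X_k\big)\le F^k(y,t).$$

This inequality is automatic where $F^k=1$. Now S-2 and (2) give (12).

*The endpoints.* Let $E(y,t)=1/2-t/8$, clipped to $[0,1]$. Since $X_0\in S_0$ and $\sigma_0\ge1$, we have $F^0_{X_0}\le E$ on $B_1$. Thus

$$\Phi_H\le K(E)+(2N+1)\delta.$$

If part 2 failed, then $E\le F^H_{X_H}-1/(8N)$ on $B_1$. By S-2,

$$K(E)\le\Phi_H-\frac1{16N}+\delta.$$

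Together these give $1/(16N)\le3N\delta=3/(50N)$, a contradiction. ∎

To pass from measurable signals to $\mathcal U_R$, we use a theorem of Bárány and Grinberg [17]. If finite subsets $C_1,C_2,\dots$ of the unit ball of $\mathbb R^d$ each contain $0$ in their convex hull, then one can choose a point from each so that all partial sums have norm at most $2d$. The following consequence is a standard relaxation estimate.

**Lemma 7.** Let $u$ be a solution with clearance $\varepsilon$ and duration $\tau\le\min(T,N/R)$. Put $e_R=C'(1/R+\zeta_R)$, for a suitable $C'=C'(n,M,L_f,L_g,T)$. If $e_R<\varepsilon$, then $\mathcal U_R$ contains a solution of duration $\lceil R\tau\rceil/R$, clearance $\varepsilon-e_R$ and cost at most $J(u)+e_R$.

*Proof.* Extend $u$ arbitrarily to that duration, and let $x$ be its trajectory. Write $\mathbf f=(f,g)$ and $t_k=k/R$. The average of $\mathbf f(t,x(t),u(t))$ on $[t_k,t_{k+1}]$ is within $\zeta_R+O(1/R)$ of some point

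$$p_k\in\operatorname{conv}\mathbf f(t_k,x(t_k),\Omega_R).$$

Apply the cited theorem to the bounded sets $\mathbf f(t_k,x(t_k),\Omega_R)-p_k$. The selected inputs form a signal $\hat u\in\mathcal U_R$ with

$$\sup_t\Big|\int_0^t\big[\mathbf f(s,x(s),\hat u(s))-\mathbf f(s,x(s),u(s))\big]\,ds\Big|=O(1/R+\zeta_R).$$

Grönwall's inequality bounds the differences in state and cost by the same order. The extension moves the endpoint and cost by $O(1/R)$. ∎

*Proof of Theorem 2.* For part 1, let $u$ have $H$ pieces, with costs $j_0,\dots,j_{H-1}$. Let $x_k$ be its state at time $k/R$ divided by $r$. Define

$$c_0=0,\qquad c_{k+1}=c_k+\Gamma^{-1}\min\{M/R,\ j_k+L_g\epsilon/R\}.$$

Then $c_k\in[0,1]$. Take a kept label within $\sigma_k+1$ of $x_k$, and extend its signal by the next piece of $u$. By Grönwall's inequality, the two trajectories stay within $r(\sigma_k+1)e^{L_f/R}\le\epsilon$ during that piece. The extension is therefore feasible.

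Their scaled difference changes by at most

$$(\sigma_k+1)(e^{L_f/R}-1)=\sigma_{k+1}-\sigma_k.$$

The added cost is at most $\Gamma(c_{k+1}-c_k)$. Thus (1) holds. Theorem 1 gives a feasible signal ending within $r(\sigma_H+1)=\epsilon$ of the endpoint of $u$, at the same time. It is a solution, and its cost is at most

$$\Gamma(c_H+1/N)\le J(u)+L_g\tau\epsilon+M/R.$$

For part 2, every solution $u$ has positive clearance, by A-1 and compactness of its graph. Lemma 7 and part 1 bound the limit superior of the returned costs by $J(u)$. Every returned cost is at least $c^*$, so the costs converge to $c^*$.

For part 3, if $c_T^\varepsilon$ is finite, choose a signal within $\varepsilon/2$ of this infimum. Apply Lemma 7 and part 1 with $1/R$ and $r$ sufficiently small multiples of $\varepsilon$. All reached states lie within $MN/R$ of $x_{\rm ic}$, and the $\sigma_k$ are bounded. Parts 1 and 3 of Theorem 1 give the stated counts over the $O(1/\varepsilon)$ depths. ∎

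*Proof of Proposition 1.* Take $x_{\rm ic}=0$. There are $\mathcal N=\Omega(\varepsilon^{-n-1})$ disjoint open balls of radius $2\varepsilon$ centered in $[1/2,1]\times[-1/2,1/2]^n$. Every center is reachable, so each ball is a goal with $c_1^\varepsilon<\infty$.

Choose the goal uniformly among these balls, and fix the planner's random choices. If all answers are negative, its $Q$ queries and its output endpoint meet at most $Q+1$ balls. It fails for every other goal. Its success probability is therefore at most $(Q+1)/\mathcal N$. ∎

## 5 Conclusion

Forward search need not pay one cell of error at each pruning step. In fixed dimension and over a fixed horizon, polylogarithmically many labels per cell keep the total error proportional to the cell size for every Lipschitz system. The partition can then be as coarse as the clearance, which halves the exponent in the number of cells required by the GLC guarantee. For a fixed input set and time-dependent goals given by membership queries, the resulting planner has the optimal exponent.

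It remains open whether a simple rule with small constants has the same property, and how many labels per cell are necessary. Another question is whether time-invariant problems can be solved with $\varepsilon^{-n-o(1)}$ work.

## References

1. Karaman, S., Frazzoli, E.: Sampling-based algorithms for optimal motion planning. Int. J. Robotics Research 30(7) (2011)
2. Dolgov, D., Thrun, S., Montemerlo, M., Diebel, J.: Path planning for autonomous vehicles in unknown semi-structured environments. Int. J. Robotics Research 29(5) (2010)
3. Li, Y., Littlefield, Z., Bekris, K.E.: Asymptotically optimal sampling-based kinodynamic planning. Int. J. Robotics Research 35(5) (2016)
4. Paden, B., Frazzoli, E.: A generalized label correcting method for optimal kinodynamic motion planning. arXiv:1607.06966 (2016)
5. Beyn, W.-J., Rieger, J.: Numerical fixed grid methods for differential inclusions. Computing 81 (2007)
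6. Rieger, J., Wawryk, K.: Towards optimal space-time discretization for reachable sets of nonlinear control systems. arXiv:2305.12727 (2023)
7. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22(4) (1975)
8. Donald, B.R., Xavier, P.: Provably good approximation algorithms for optimal kinodynamic planning: robots with decoupled dynamics bounds. Algorithmica 14 (1995)
9. Reif, J.H., Wang, H.: Nonuniform discretization for kinodynamic motion planning and its applications. SIAM J. Computing 30(1) (2000)
10. Deshpande, S.A., How, J.P.: Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314 (2026)
11. Moncton, M., Frew, E.: Rapidly-iterating grid-based near-optimal kinodynamic motion planning. arXiv:2609.22733 (2026)
12. Kellerer, H., Mansini, R., Pferschy, U., Speranza, M.G.: An efficient fully polynomial approximation scheme for the subset-sum problem. J. Computer and System Sciences 66(2) (2003)
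13. Ashvinkumar, V.: A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337 (2026)
14. Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J.M., Wei, Z., Yi, K.: Mergeable summaries. ACM Trans. Database Systems 38(4) (2013)
15. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Mathematics 55 (1986)
16. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry. 2nd edn. Springer (2006)
17. Bárány, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces. Linear Algebra and its Applications 41 (1981)
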